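# Near-Optimal Local Minimax Regret at Every Instance of a Sparse Linear Contextual Bandit with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed linear contextual bandits with i.i.d. contexts, bounded features in $\mathbb R^d$, a bounded $s$-sparse parameter, and noise with only $(1+\delta)$-th moments. Existing guarantees are mostly worst-case or depend on margin, eigenvalue and arm-optimality conditions. We determine the attainable regret at every instance without these conditions, in a local minimax sense and up to a factor of order $(s+K)\log(dKT)\log T$.

A single policy attains this regret without knowing the context distribution. The matching lower bound applies to policies that know the distribution and the instance, and it uses neighbouring parameters that are $3s$-sparse and have a constant-factor larger norm bound. Thus our policy has polylogarithmic regret wherever any policy has it uniformly on such a neighbourhood. When $s=d$, every competing policy has a smaller regret exponent on at most a meagre set of parameters.

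Under arm optimality and a two-sided linear margin condition we exhibit three local rates: polylogarithmic, $T^{\min\{1/2,\,(1-\delta)/(1+\delta)\}}$ and $T^{(1-\delta)/(1+\delta)}$. The policy needs $T$, $s$, $\delta$ and the scale of the problem, and it must be told whether the noise law can depend on the context. Its running time is exponential in $s+K$.

## 1 Introduction

A *contextual bandit* learns personalized decisions from the rewards of its own actions. In recommendation and clinical applications there are many features, few of them matter, and rewards can have heavy tails. The basic question is how much regret these tails force on a given problem.

Vu (2025) combines the forced-sampling scheme of Bastani and Bayati (2020) with Huber-type estimators. That paper proves deviation inequalities for the estimators and announces that light-tailed regret rates, including polylogarithmic ones, survive under $(1+\delta)$-th moments. With light tails, such rates are known under margin and eigenvalue conditions (Goldenshluger and Zeevi, 2013; Bastani and Bayati, 2020; Liu and Song, 2025). With heavy tails, the general benchmark is the worst-case rate $T^{1/(1+\delta)}$ (Bubeck, Cesa-Bianchi and Lugosi, 2013; Kang and Kim, 2023; Tajdini, Scarlett and Jamieson, 2025). These results do not say which rate belongs to a given instance.

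Two general theories come close. The first identifies the coefficient of $\log T$ at each instance (Graves and Lai, 1997; Hao, Lattimore and Szepesvári, 2020; Wagenmaker and Foster, 2023). It relies on finiteness or gap conditions, whereas with continuous contexts the local rate can be a power of $T$. The second bounds regret through the decision-estimation coefficient (Foster et al., 2021; Foster, Golowich and Han, 2023; see also Qin and Zhang, 2026). Its upper bounds take a supremum over reference models and therefore describe a whole class.

This paper proves an upper bound in terms of such a coefficient **evaluated at the true parameter**. We do not know of an earlier result of this kind for arbitrary context distributions, even with Gaussian noise. The main idea is to measure estimation error by the second difference of the optimal value. In this measure the error contracts from one phase to the next, whatever the geometry of the contexts.

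**Contributions and Organization.**

(a) **One policy for all instances.** Theorems 3.1 and 3.2 give finite-time upper and lower bounds in terms of the same local complexity. They match up to the factor and the enlargement of the parameter set stated in the abstract.

(b) **Comparison with arbitrary policies.** Theorem 3.3 shows that, for fixed features and context distribution, knowing the distribution and a small ball containing the parameter saves at most logarithmic factors in $T$.

(c) **The price of heavy tails.** Corollary 3.4 computes the complexity under conditions that include those of Vu (2025). Light-tailed rates hold for every $\delta>0$ if the noise is independent of the contexts and the Gram matrices in those conditions are replaced by covariance matrices. Without this replacement, those rates can be unattainable.

Section 2 gives the model, the estimators and the algorithm. Section 3 states the regret bounds. The appendices contain all proofs.

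## 2 Problem Formulation

### 2.1 Sparse linear contextual bandit and local complexity

At time $t\in[T]$ the decision maker observes $X_t$, chooses $a_t\in[K]$ and receives
$$Y_t=\theta^{\mathrm T}\phi_{a_t}(X_t)+\varepsilon_{a_t,t},$$
where the feature maps $\phi_a$ are known and $K,T\ge2$. Fix $\delta\in(0,1]$ and put $p=1+\delta$ and $q=p/\delta\ge2$.

**Assumption 2.1 (Parameters and contexts).** Each $X_t$ has law $P$ and is independent of the past. Moreover $\|\phi_a(x)\|_\infty\le1$ and
$$\theta\in\Theta:=\{b\in\mathbb R^d:\|b\|_0\le s,\ \|b\|_1\le1\}.$$

**Assumption 2.2 (Heavy-tailed noise).** One of the following models holds, and the policy is told which.

- **(D) Dependent noise.** Given the past, $X_t$ and $a_t$, the noise has mean zero and $p$-th absolute moment at most $1$.
- **(I) Independent noise.** The $\varepsilon_{a,t}$ are independent of one another and of the contexts. They have mean zero and $p$-th absolute moment at most $1$. Their laws may depend on $a$ and $t$.

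The arm-specific model of Vu (2025) is the case $\theta=(\beta_1,\dots,\beta_K)$, with $\phi_a(x)$ equal to $x$ in block $a$ and zero elsewhere. Its bounds on contexts, parameters and moments reduce to ours by rescaling.

For $u\in\mathbb R^d$ write $u_a(x)=u^{\mathrm T}\phi_a(x)$. The gap of arm $a$ is $g^\theta_a(x)=\max_b\theta_b(x)-\theta_a(x)$. For a policy $\Pi$ and any $\theta\in\mathbb R^d$, let $R_T(\Pi,\theta)$ be the supremum of $\mathbb E\sum_t g^\theta_{a_t}(X_t)$ over all noise allowed by the model. Policies may depend on $T$.

A *rule* $\pi$ assigns a distribution over arms to each context. Put
$$\langle\pi,f\rangle=\mathbb E\sum_a\pi(a|X)f_a(X),\qquad G_\theta(\pi)=\langle\pi,g^\theta\rangle .$$
The *loss* of a perturbation $u$ is $L_\theta(u)=\mathbb E\,l_\theta(u,X)$, where
$$l_\theta(u,x)=\max_{a,b}\{u_a(x)-u_b(x)-g^\theta_a(x)-g^\theta_b(x)\}.\tag{2.1}$$
Equivalently, $L_\theta(u)=V(\theta+u)+V(\theta-u)-2V(\theta)$ with $V(\theta)=\mathbb E\max_a\theta_a(X)$. Hence every rule satisfies
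$$G_{\theta+u}(\pi)+G_{\theta-u}(\pi)=2G_\theta(\pi)+L_\theta(u).\tag{2.2}$$

The *information* that $\pi$ collects about $u$ is
$$D_\pi(u)=\begin{cases}\mathbb E\sum_a\pi(a|X)\,|u_a(X)|^q&\text{in (D)},\\[3pt] \displaystyle\min_{c\in\mathbb R^K}\mathbb E\sum_a\pi(a|X)\{(u_a(X)-c_a)^2+|c_a|^q\}&\text{in (I)}.\end{cases}\tag{2.3}$$
Rare large rewards can hide a shift $c$ at a cost of order $|c|^q$. In model (I) they can hide only a shift that is constant across contexts.

Let $B=16000$ and $\mathcal U=\{u:\|u\|_0\le2s,\ \|u\|_1\le B\}$. We have not optimized constants.

**Definition 2.1 (Local complexity).** For real $n>0$ and $0\in\mathcal W\subseteq\mathcal U$, let
$$\psi_n(\theta;\mathcal W)=\inf_\pi\Big[G_\theta(\pi)+\sup\{L_\theta(u):u\in\mathcal W,\ D_\pi(u)\le1/n\}\Big],$$
$$\Phi_T(\theta;\mathcal W)=\max_{n\in[T]}n\,\psi_n(\theta;\mathcal W).$$
We omit $\mathcal W$ when it equals $\mathcal U$.

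By (2.2), $\psi_n$ is a version of the constrained decision-estimation coefficient of Foster, Golowich and Han (2023) with reference point $\theta$. It is nonincreasing in $n$ and at most $2B$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\delta$. We write
$$H=(s+K)\log(2dKT).$$

### 2.2 Tail inequalities for Huber-score estimators

Let $\Theta_0\subset\Theta$ be a $1/T$-net in $\ell_1$ with $|\Theta_0|\le(3dT)^s$. Let $\theta^0$ be a point of $\Theta_0$ nearest to $\theta$, and set $\mathcal V=\Theta_0-\Theta_0$. Put $\kappa_0=10\log(2dKT)$ and $\kappa_1=s\kappa_0$. The Huber score is $\chi_\tau(y)=\mathrm{sign}(y)\min\{|y|,\tau\}$.

Suppose that a rule $\pi$, determined by the past, is played for $n\le T$ rounds. We estimate by testing, in the manner of Birgé (1983).

In model (D), let $c_0=27^{-1/\delta}$ and $\omega_t(u)=c_0\,\mathrm{sign}(u_{a_t}(X_t))\,|u_{a_t}(X_t)|^{q-1}$. Accept $b\in\Theta_0$ if, for all $u\in\mathcal V$,
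$$\sum_t\chi_1\big(\omega_t(u)\{b_{a_t}(X_t)-Y_t\}\big)\le\frac{c_0}3\sum_t|u_{a_t}(X_t)|^q+\kappa_1+1.\tag{2.4}$$

In model (I), we use the classical fact that asymmetric noise biases only the intercept of a robust fit (Carroll and Welsh, 1988). Suppose arm $a$ was played $N_a$ times, with average feature vector $\bar\phi_a$. Form $\lfloor N_a/2\rfloor$ consecutive disjoint pairs from these rounds. Let $\Delta\phi_j$ and $\Delta Y_j$ be the differences within pair $j$, and let $\xi_j=u^{\mathrm T}\Delta\phi_j$. Accept $b\in\Theta_0$ if, for all $u\in\mathcal V$ and all arms with $N_a\ge1$,
$$\sum_j\xi_j\,\chi_8(b^{\mathrm T}\Delta\phi_j-\Delta Y_j)\le\frac18\sum_j\xi_j^2+260\kappa_1,\tag{2.5}$$
$$\Big|b^{\mathrm T}\bar\phi_a-\frac1{N_a}\sum_{t:a_t=a}\chi_{\tau_a}(Y_t)\Big|\le6\Big(\frac{\kappa_0}{N_a}\Big)^{1/q},\qquad\tau_a=\Big(\frac{N_a}{\kappa_0}\Big)^{1/p}.\tag{2.6}$$
The sums in (2.5) run over the pairs of all arms.

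In either model, $\widehat\theta$ is the first accepted point, or a fixed point of $\Theta_0$ if none is accepted.

**Proposition 2.1.** Under Assumptions 2.1 and 2.2, $D_\pi(\widehat\theta-\theta^0)\le CH/n$ with conditional probability at least $1-T^{-2}$.

### 2.3 The algorithm

The exploration rule must be chosen without knowing $P$. As in Zanette et al. (2021), we compute it from contexts alone. We do so by multiplicative weights for covering problems (Arora, Hazan and Kale, 2012).

Let $g_a(x)\in[0,2]$ be known costs with $\min_ag_a(x)=0$. For $z$ in a finite set $\mathcal Z$, let $l_z(x)\in[0,8]$ and $i_z(x,a)\in[0,1]$ be known functions. With $\max\emptyset=0$, define
$$J(\pi,r)=\langle\pi,g\rangle+\max\{\mathbb E\,l_z(X):\langle\pi,i_z\rangle\le r\}.$$

**Proposition 2.2.** Let $n\le T$ and $\kappa\ge\log(8|\mathcal Z|T^3)$. From $2n$ independent contexts, the procedure of Appendix B.2 computes a rule $\widehat\pi$ such that, with probability at least $1-T^{-2}$,
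$$J(\widehat\pi,\kappa/n)\le100\Big\{\inf_\pi J(\pi,100\kappa/n)+\kappa/n\Big\}.$$

We apply this with $M=16+2^q$ and the following choices.

- In (D), $z=u\in\mathcal V$ and $i_z(x,a)=|u_a(x)|^q/M$.
- In (I), $z=(u,c)\in\mathcal V\times(T^{-1}\mathbb Z\cap[-2,2])^K$ and $i_z(x,a)=\{(u_a(x)-c_a)^2+|c_a|^q\}/M$.

A minimizer in (2.3) can be taken with $|c_a|\le\|u\|_1$. Therefore, taking the minimum over the $z$ with a given $u$,
$$D_\pi(u)\le\min_z M\langle\pi,i_z\rangle\le D_\pi(u)+C/T.\tag{2.7}$$
Set $\lambda=10^{-3}$. Let $\kappa$ be a sufficiently large constant multiple of $H$, and note that $\log|\mathcal Z|\le CH$.

---

**Algorithm 1 (the policy $\Pi^*$)**

Choose any $\widehat\theta_0\in\Theta_0$. For $m=0,1,\dots$, with $n=2^m$, repeat until time $T$:

1. For $2n$ rounds, play an arm that is optimal for $\widehat\theta_m$.
2. Compute $\pi_m$ from these $2n$ contexts by Proposition 2.2, with
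$$g=\lambda g^{\widehat\theta_m},\qquad l_z(x)=l_{\lambda\widehat\theta_m/2}(2u,x).$$
3. Play $\pi_m$ for $n$ rounds. Compute $\widehat\theta_{m+1}$ from these rounds as in Section 2.2.

---

The algorithm uses no margin, gap or eigenvalue parameter. Its running time is $(dT)^{O(s+K)}$.

## 3 Regret Analysis

Assumptions 2.1 and 2.2 are in force, and the first three results hold in each noise model.

**Theorem 3.1 (Upper bound at every instance).** For every $P$ and every $\theta\in\Theta$,
$$R_T(\Pi^*,\theta)\le C\sum_{n\in\{1,2,4,\dots\},\ n\le T}\big\{H+n\,\psi_{n/(CH)}(\theta)\big\}\le C'H\log T\,\{1+\Phi_T(\theta)\},$$
where $C$ and $C'$ depend only on $\delta$.

Call $\mathcal W$ *balanced* if $tu\in\mathcal W$ whenever $u\in\mathcal W$ and $|t|\le1$. The set $\mathcal U$ is balanced.

**Theorem 3.2 (Local lower bound).** Let $\mathcal W\subseteq\mathcal U$ be balanced, let $n\in[T]$, and put
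$$\epsilon=\psi_n(\theta;\mathcal W)/3,\qquad\mathcal N=\{\theta+u:u\in\mathcal W,\ L_\theta(u)\le\epsilon\}.$$
Every policy $\Pi$, even one designed for $P$ and $\theta$, satisfies
$$\sup_{\theta'\in\mathcal N}R_T(\Pi,\theta')\ge c\,n\epsilon .$$
In particular, $\sup_{u\in\mathcal W}R_T(\Pi,\theta+u)\ge c\,\Phi_T(\theta;\mathcal W)/3$.

The neighbourhood $\mathcal N$ is small in the sense that matters for decisions. By (2.2), a rule that is optimal for $\theta$ loses at most $\epsilon$ per round everywhere on $\mathcal N$. The $n$-round minimax regret over $\mathcal N$ is therefore of exact order $n\epsilon$.

The two bounds give a statement that does not mention the complexity. Define the regret exponent
$$e(\Pi,\theta)=\limsup_{T\to\infty}\frac{\log\{1+R_T(\Pi,\theta)\}}{\log T}.$$

**Theorem 3.3 (Comparison with any policy).** Fix $P$, the features and $s$, and let $\Pi$ be any policy.

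(i) For each $r\in(0,B]$ there is $C_r<\infty$, independent of $\Pi$, $\theta$ and $T$, such that for all $\theta\in\Theta$,
$$R_T(\Pi^*,\theta)\le CH\log T\,\Big\{C_r+\sup_{\|u\|_0\le2s,\ \|u\|_1\le r}R_T(\Pi,\theta+u)\Big\}.$$

(ii) If $s=d$, the set $\{\theta\in\Theta:e(\Pi,\theta)<e(\Pi^*,\theta)\}$ is meagre in $\mathbb R^d$, that is, a countable union of nowhere dense sets.

An exceptional set is needed in (ii), because a policy that guesses $\theta$ has no regret when the guess is right.

We now compute the complexity in the arm-specific model. Let $m(x)$ be the difference between the largest and second largest mean rewards. Let $U_a$ be the set of contexts on which arm $a$ beats every other arm by more than $h$. We use two conditions, with $h,p_*,\gamma,c_1,C_1>0$ and $\alpha\in[0,1]$.

- **(O)** Each arm is *dominated* or *optimal*, and at least one is optimal. A dominated arm has $g^\theta_a(X)\ge h\|X\|_\infty$ almost surely. An optimal arm has $P(U_a)\ge p_*$ and $\mathbb E[XX^{\mathrm T}|U_a]\succeq\gamma I$.
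- **(M)** $P\{m(X)\le t\}\le C_1t^\alpha$ for all $t>0$. For some arm $a_0$, some coordinate $j$ and all small $t$,
$$P\{m(X)\le t,\ a_0\text{ is one of the top two arms},\ |X_j|\ge c_1\}\ge c_1t^\alpha .$$

Assumptions 2.3 and 2.4 of Vu (2025) imply (O). Condition (M) is a two-sided margin condition.

**Corollary 3.4.** Assume (O) and (M). In each case below, $\Phi_T(\theta)\asymp T^\rho$ as $T\to\infty$, with constants depending on the instance. Here $v$ denotes a $2s$-sparse vector.

| Case | Noise | Further condition | $\rho$ |
|---|---|---|---|
| (i) | (D) | none | $1-\frac{1+\alpha}q$ |
| (ii) | (I) | $\mathrm{Cov}(X\mid U_a)\succeq\gamma I$ for every optimal arm | $\frac{1-\alpha}2$ |
| (iii) | (I) | $\mathrm{Cov}(X)\succeq\gamma I$, and $v^{\mathrm T}X=1$ whenever $g^\theta_{a_0}(X)\le h$ | $\min\{1-\frac{1+\alpha}q,\ \frac2{3+\alpha}\}$ |
| (iv) | (I) | $v^{\mathrm T}X=1$ almost surely | $1-\frac{1+\alpha}q$ |

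The upper bounds use only the first half of (M). The lower bounds hold over segments that shrink to $\theta$. In case (ii) with $\alpha=1$,
$$R_T(\Pi^*,\theta)=O\big(s^2\log(dT)\log T\big),$$
with a constant depending only on $\delta,K,h,p_*,\gamma,C_1$.

The last bound is no larger in order than the sub-Gaussian guarantee of Bastani and Bayati (2020), and it holds for every $\delta>0$.

In case (iii), the policy can remove the hidden shift by playing $a_0$ where that arm is clearly inferior. Gaucher, Carpentier and Giraud (2022) found this mechanism in bandits with biased feedback. It is a form of global observability in partial monitoring (Kirschner, Lattimore and Krause, 2020). Here the rewards are unbiased, and the tails alone produce it.

**Example.** Let $X=(W,Z)$ with independent coordinates, where $W$ is a uniform sign and $Z$ is uniform on $[-1,1]$. Take
$$\beta_1=(0.1,\,0.1),\qquad\beta_2=(0.1,\,-0.1),\qquad\beta_3=(-0.3,\,0).$$
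Case (iii) applies with $h=0.1$, $\alpha=1$, $a_0=1$ and $v=(1,0)$. All nearby parameters satisfy the assumptions of Vu (2025) with uniform constants. Yet every policy has regret of order at least $T^{\min\{1/2,\,(1-\delta)/(1+\delta)\}}$ at one of them.

If half of the mass of $Z$ is moved to $0$, then $\alpha=0$ and the exponent becomes $\min\{2/3,1/(1+\delta)\}$. So for $\delta<1$, those assumptions guarantee neither polylogarithmic regret nor regret $T^{1/2+o(1)}$.

**Corollary 3.5.** Consider the arm-specific model with noise (I) and $s=d$. If $P$ has a bounded Lebesgue density, then $R_T(\Pi^*,\theta)=O(\log^2T)$ for Lebesgue-almost every $\theta\in\Theta$.

Our results do not determine the exact dependence on $s$ at a given instance. They also leave open whether a policy that runs in time polynomial in $s$ can satisfy Theorem 3.1.

## A Technical Lemmas

**Lemma A.1.** Let $\zeta_1,\dots,\zeta_n$ be adapted to a filtration, let $\mathbb E_t$ denote conditional expectation just before step $t$, and let $\kappa>0$. Each statement below holds with probability at least $1-2e^{-\kappa}$.

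(i) If $\zeta_t\in[0,b]$, then $\sum\zeta_t\le2\sum\mathbb E_t\zeta_t+b\kappa$ and $\sum\mathbb E_t\zeta_t\le2\sum\zeta_t+2b\kappa$.

(ii) If $\mathbb E_t|\zeta_t|^p<\infty$, then $\big|\sum\chi_1(\zeta_t)-\sum\mathbb E_t\zeta_t\big|\le\sum\mathbb E_t|\zeta_t|^p+\kappa$.

*Proof.* For $y\in[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. For real $y$ we have $e^{\chi_1(y)}\le1+y+|y|^p$, the inequality used by Sun, Zhou and Fan (2020) following Catoni (2012). Apply the first two to $\zeta_t/b$ and the third to $\pm\zeta_t$. Each gives an exponential supermartingale, and Markov's inequality finishes the proof. $\square$

We record some consequences of the definitions. The function $l_\theta(\cdot,x)$ is nonnegative, even and $2$-Lipschitz in $\ell_1$, and it vanishes at $0$. The map $\pi\mapsto D_\pi(u)$ is concave. For $t>0$,
$$L_{t\theta}(tu)=tL_\theta(u),\qquad D_\pi(tu)\le\max\{t^2,t^q\}\,D_\pi(u).\tag{A.1}$$

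The next lemma gives the contraction. Shrinking the gaps by $\lambda$ multiplies the effect of the previous estimation error by $\lambda$.

**Lemma A.2.** Let $\widehat\theta\in\mathbb R^d$, $E=L_\theta(2(\widehat\theta-\theta))$ and $\lambda\in(0,1]$. For every rule $\pi$ and vector $w$,
$$G_\theta(\pi)\le2G_{\widehat\theta}(\pi)+E,\qquad G_{\widehat\theta}(\pi)\le2G_\theta(\pi)+E,\tag{A.2}$$
$$L_\theta(w)\le L_{\lambda\widehat\theta/2}(w)+\lambda E,\qquad L_{\lambda\widehat\theta/2}(w)\le L_{\lambda\theta/4}(w)+\lambda E/2.\tag{A.3}$$

*Proof.* Fix $x$. Write $v=\widehat\theta-\theta$, $g=g^\theta$, $\widehat g=g^{\widehat\theta}$ and $\eta=l_\theta(2v,x)$. By (2.1),
$$v_a-v_b\le(g_a+g_b+\eta)/2\quad\text{for all }a,b.$$
If $b$ is optimal for $\theta$, then
$$\widehat g_a\ge g_a-(v_a-v_b)\ge(g_a-\eta)/2.$$
If $b$ is optimal for $\widehat\theta$, then
$$\widehat g_a=g_a-g_b+v_b-v_a\le2g_a+\eta.$$
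Integrating gives (A.2). The same inequalities give
$$g_a\ge\lambda g_a\ge\tfrac\lambda2(\widehat g_a-\eta),\qquad\tfrac\lambda2\widehat g_a\ge\tfrac\lambda4(g_a-\eta).$$
Substitute each of these for both gaps in (2.1) and integrate to obtain (A.3). $\square$

The last lemma is a smoothed form of the two-point construction of Bubeck, Cesa-Bianchi and Lugosi (2013).

**Lemma A.3.** For each $b\in\mathbb R$ there is a law $Q_b$ with mean zero and $p$-th absolute moment at most $1$. It is a convolution with $Q_0=N(0,1/16)$, and for all real $y$,
$$\mathrm{KL}(Q_0\,\|\,y+Q_b)\le C\{(y-b)^2+|b|^q\}.$$
Here $y+Q_b$ denotes the translate of $Q_b$ by $y$.

*Proof.* For $0<|b|\le1/8$, put $r=(4|b|)^q\le1/4$. Let $W=-b$ with probability $1-r$ and $W=b(1-r)/r$ otherwise. Then $\mathbb EW=0$ and
$$\|W\|_{L^p}\le|b|+|b|r^{-1/q}\le3/8.$$
Let $Q_b$ be the law of $W$ plus an independent variable with law $Q_0$. Its $L^p$ norm is at most $5/8$. The density of $y+Q_b$ is at least $1-r$ times that of $N(y-b,1/16)$. Hence the divergence is at most $8(y-b)^2+2r$.

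For all other $b$, take $Q_b=Q_0$. The divergence is $8y^2\le16(y-b)^2+16b^2$, and $b^2\le8^{q-2}|b|^q$. $\square$

## B Proofs of Main Results

### B.1 Proof of Proposition 2.1

We use at most $3|\mathcal V|$ deviation bounds at level $\kappa_1$ and at most $(d+2)K$ at level $\kappa_0$. Their total failure probability is below $T^{-2}$.

**Model (D).** Fix $u\in\mathcal V$ and put $V_u=\sum_t|u_{a_t}(X_t)|^q$. Let $S(b,u)$ be the left side of (2.4), and let $\zeta_t=\omega_t(u)\{b_{a_t}(X_t)-Y_t\}$ for $b\in\Theta_0$. We have $|\omega_t(u)|\le1$ and $(q-1)p=q$. Given the past, the context and the arm,
$$\mathbb E_t|\zeta_t|^p\le9c_0^p|u_{a_t}(X_t)|^q=\tfrac{c_0}3|u_{a_t}(X_t)|^q .$$
For $b=\theta^0$, the conditional mean of $\zeta_t$ is at most $1/T$. For $b=\theta^0+u\in\Theta_0$, it is at least $c_0|u_{a_t}(X_t)|^q-1/T$. Lemma A.1(ii) gives
$$S(\theta^0,u)\le\tfrac{c_0}3V_u+\kappa_1+1,\qquad S(\theta^0+u,u)\ge\tfrac{2c_0}3V_u-\kappa_1-1.$$
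Thus $\theta^0$ is accepted, and $u=\widehat\theta-\theta^0$ satisfies $V_u\le C\kappa_1$. Lemma A.1(i), now conditioning only on the past, gives $nD_\pi(u)\le2V_u+2^{q+1}\kappa_1\le CH$.

**Model (I).** Condition on the sequence of arms. The contexts are then independent of one another and of the noise, and those belonging to one arm have a common law. Let $\mu_a$ and $\sigma_a^2$ be the mean and variance of $u_a(X)$ under this law.

Fix $u$ and also condition on all $|\xi_j|$. Put $V_u=\sum_j\xi_j^2$. The signs of the nonzero $\xi_j$ are independent, uniform, and independent of the noise differences $\Delta\varepsilon_j$.

For $b=\theta$, each summand in (2.5) has mean zero. For $b=\theta+u$, its mean is
$$\mathbb E\big[\xi_j\{\chi_8(\xi_j-\Delta\varepsilon_j)-\chi_8(-\Delta\varepsilon_j)\}\big]\ge\xi_j^2\,\mathbb P(|\Delta\varepsilon_j|\le4)\ge\xi_j^2/2.$$
Here we used that $\chi_8$ is nondecreasing, $|\xi_j|\le4$ and $\mathbb E|\Delta\varepsilon_j|\le2$.

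The summands are bounded by $8|\xi_j|$. By Hoeffding's inequality, the deviation of either sum is at most $\sqrt{128\kappa_1V_u}\le V_u/8+256\kappa_1$. Replacing $\theta$ by $\theta^0$ changes a sum by at most $4$. Hence $\theta^0$ satisfies (2.5). If $\theta^0+u$ also satisfies it, then $V_u\le2080\kappa_1$. In that case Lemma A.1(i) gives
$$\sum_a2\lfloor N_a/2\rfloor\,\sigma_a^2\le C\kappa_1.\tag{B.1}$$

Given the contexts and arms, $\mathbb E|Y_t|^p\le4$. Apply Lemma A.1(ii) to $Y_t/\tau_a$. The clipped average in (2.6) is then within $5(\kappa_0/N_a)^{1/q}$ of $\theta^{\mathrm T}\bar\phi_a$. So $\theta^0$ satisfies (2.6) and is accepted.

Now let $u=\widehat\theta-\theta^0$ and $c_a=u^{\mathrm T}\bar\phi_a$, with $c_a=0$ if $N_a=0$. Condition (2.6) gives $N_a|c_a|^q\le C\kappa_0$. Hoeffding's inequality for the coordinates of $\bar\phi_a$ gives $N_a(c_a-\mu_a)^2\le8\kappa_0$.

Finally, without conditioning on the arms, Lemma A.1(i) gives $n\,\mathbb E\pi(a|X)\le2N_a+2\kappa_0$. The expression in braces below is bounded by a constant, so these bounds and (B.1) yield
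$$nD_\pi(u)\le\sum_a(2N_a+2\kappa_0)\{\sigma_a^2+(\mu_a-c_a)^2+|c_a|^q\}\le C(\kappa_1+K\kappa_0).\qquad\square$$

### B.2 Proof of Proposition 2.2

**Procedure.** Let $\widehat L(z)$ be the average of $l_z$ over the first $n$ contexts. Consider $\epsilon=2^k\kappa/n$ for $k=0,1,\dots$, ending at the first value that is at least $1$. Put
$$\mathcal Z_\epsilon=\{z:\widehat L(z)>10\epsilon\}.$$
If this set is empty, call $\epsilon$ *successful* and let $\pi_\epsilon$ be a zero-cost rule.

Otherwise, perform the following computation on the remaining contexts $X_1,\dots,X_n$. No arms are actually played. At step $t$, let $\mu_t$ be the distribution on $\mathcal Z_\epsilon$ proportional to $\exp\{-\sum_{j<t}i_z(X_j,a_j)\}$, and put $\bar i_t=\sum_z\mu_t(z)i_z$. If $\sum_{j<t}g_{a_j}(X_j)<n\epsilon$, use the rule
$$x\mapsto\operatorname*{argmax}_a\Big\{\bar i_t(x,a)-\frac{12\kappa}{n\epsilon}\,g_a(x)\Big\}.\tag{B.2}$$
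If not, use a zero-cost rule. Let $a_t$ be the chosen rule's value at $X_t$, and let $\pi_\epsilon$ be the average of the $n$ rules. Call $\epsilon$ successful if $\sum_ti_z(X_t,a_t)\ge5\kappa$ for all $z\in\mathcal Z_\epsilon$.

The largest $\epsilon$ is always successful. Return $\pi_\epsilon$ for the smallest successful $\epsilon$.

**Analysis.** Apply Lemma A.1(i) to each $l_z$ and, in each run, to $g$, $\bar i_t$ and every $i_z$. There are at most $4T|\mathcal Z|$ applications, so all hold with probability at least $1-T^{-2}$.

Suppose that $\epsilon$ is successful. The empirical cost is at most $n\epsilon+2$, so $\langle\pi_\epsilon,g\rangle\le10\epsilon$. Every $z\in\mathcal Z_\epsilon$ has $\langle\pi_\epsilon,i_z\rangle\ge2\kappa/n$. Every other $z$ has $\mathbb El_z\le20\epsilon+16\kappa/n\le36\epsilon$. Therefore
$$J(\pi_\epsilon,\kappa/n)\le46\epsilon.\tag{B.3}$$

We next show that $\epsilon$ is successful whenever $\epsilon\ge J(\pi,100\kappa/n)$ for some rule $\pi$. Each $z\in\mathcal Z_\epsilon$ has $\mathbb El_z>\epsilon$, and hence $\langle\pi,i_z\rangle>100\kappa/n$. We claim that
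$$\sum_t\bar i_t(X_t,a_t)\ge12\kappa.$$
There are two cases.

- Suppose the cost reaches $n\epsilon$. Comparison with a zero-cost arm in (B.2) gives $\bar i_t(X_t,a_t)\ge12\kappa\,g_{a_t}(X_t)/(n\epsilon)$. Summing over $t$ proves the claim.
- Suppose it does not. Then (B.2) is used at every step. Comparison with $\pi$ shows that each summand has conditional mean at least $(100-12)\kappa/n$. The claim follows from Lemma A.1(i).

Since $e^{-y}\le1-y/2$ on $[0,1]$, the final total weight is at most $|\mathcal Z|e^{-6\kappa}\le e^{-5\kappa}$. Each individual weight is therefore at most $e^{-5\kappa}$, which is the condition for success.

The returned $\epsilon$ is thus at most $\max\{\kappa/n,\,2\inf_\pi J(\pi,100\kappa/n)\}$. Combine this with (B.3). $\square$

### B.3 Proof of Theorem 3.1

The events on which Proposition 2.1 or 2.2 fails contribute $O(1)$ to the expected regret, so we work off these events. Write
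$$n=2^m,\qquad E_m=L_\theta\big(2(\widehat\theta_m-\theta)\big),\qquad C_*=100M(8/\lambda)^q,$$
and let $\bar\psi_m=\psi_{n/(C_*\kappa)}(\theta)+1/n$. Let $J$ be the objective used in phase $m$.

*Step 1: the design problem has a good solution.* By Definition 2.1 there is a rule $\pi$ with
$$G_\theta(\pi)+\sup\{L_\theta(w):w\in\mathcal U,\ D_\pi(w)\le C_*\kappa/n\}\le\bar\psi_m.$$
Suppose $\langle\pi,i_z\rangle\le100\kappa/n$, and put $w=8u/\lambda$. Then $w\in\mathcal U$ because $B=16/\lambda$. Also $D_\pi(w)\le C_*\kappa/n$ by (2.7) and (A.1). Lemma A.2 and (A.1) give
$$\mathbb El_z=L_{\lambda\widehat\theta_m/2}(2u)\le\tfrac\lambda4L_\theta(w)+\tfrac\lambda2E_m,\qquad\lambda G_{\widehat\theta_m}(\pi)\le2\lambda G_\theta(\pi)+\lambda E_m.$$
Hence $J(\pi,100\kappa/n)\le2\lambda(\bar\psi_m+E_m)$. By Proposition 2.2,
$$J_m:=J(\pi_m,\kappa/n)\le200\lambda(\bar\psi_m+E_m)+100\kappa/n.\tag{B.4}$$

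*Step 2: the error contracts.* Let $u=\widehat\theta_{m+1}-\theta^0$. By Proposition 2.1, (2.7) and the choice of $\kappa$, some $z$ with this $u$ satisfies $\langle\pi_m,i_z\rangle\le\kappa/n$. Thus $L_{\lambda\widehat\theta_m/2}(2u)\le J_m$. By the Lipschitz property, (A.3) and (B.4),
$$E_{m+1}\le L_\theta(2u)+4/T\le J_m+\lambda E_m+4/T\le\tfrac14E_m+\bar\psi_m+C\kappa/n,$$
because $201\lambda<1/4$. Multiply by $2^{m+1}$ and sum over the completed phases. Since $E_0\le8$,
$$\sum_m2^mE_m\le C\sum_m(2^m\bar\psi_m+\kappa),\tag{B.5}$$
where both sums run over all phases that have started.

*Step 3: regret.* By (A.2), each of the first $2n$ rounds of phase $m$ has conditional expected regret at most $E_m$. Each of the last $n$ rounds has conditional expected regret at most
$$2G_{\widehat\theta_m}(\pi_m)+E_m\le2J_m/\lambda+E_m.$$
Now (B.4) and (B.5) prove the first inequality of the theorem.

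For the second, note that $t\psi_t\le2\lfloor t\rfloor\psi_{\lfloor t\rfloor}\le2\Phi_T$ for $1\le t\le T$, and $t\psi_t\le2B$ for $t<1$. So each of the $O(\log T)$ summands is $O(H\{1+\Phi_T\})$. $\square$

### B.4 Proof of Theorem 3.2

Assume $\epsilon>0$. Regret is nonnegative, so it suffices to consider the first $n$ rounds.

Let $\pi_t$ be the random rule that $\Pi$ uses at time $t$, given the history. Let $\mathbb P_0$ be the law of the history under $\theta$ with noise $Q_0$, and put $\bar\pi=n^{-1}\mathbb E_0\sum_{t\le n}\pi_t$. The expected regret under $\mathbb P_0$ is $nG_\theta(\bar\pi)$. We are done if $G_\theta(\bar\pi)\ge\epsilon$.

Otherwise, Definition 2.1 provides $u\in\mathcal W$ with $D_{\bar\pi}(u)\le1/n$ and $L_\theta(u)>\epsilon$. Shrink $u$ until $L_\theta(u)=\epsilon$. The information bound persists by (A.1), and $\theta\pm u\in\mathcal N$.

Let $\mathbb P_\pm$ correspond to $\theta\pm u$ with the following noise.

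- In (D), use $Q_{\pm u_a(x)}$ at context $x$ and arm $a$.
- In (I), use $Q_{\pm c_a}$ for arm $a$, where $c$ attains the minimum in $D_{\bar\pi}(u)$.

The chain rule and Lemma A.3 give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le CnD_{\bar\pi}(u)\le C.$$

By (2.2), every history belongs to at least one of the events
$$\mathcal E_\pm=\Big\{\sum_{t\le n}G_{\theta\pm u}(\pi_t)\ge n\epsilon/2\Big\}.$$
Choose a sign $\sigma$ with $\mathbb P_0(\mathcal E_\sigma)\ge1/2$. By data processing,
$$C\ge\tfrac12\log\{1/\mathbb P_\sigma(\mathcal E_\sigma)\}-\log2.$$
Thus $\mathbb P_\sigma(\mathcal E_\sigma)\ge e^{-2C}/4$. The expected regret under $\mathbb P_\sigma$ is at least $e^{-2C}n\epsilon/8$. $\square$

### B.5 Proof of Theorem 3.3

**Proof of Part (i).** Let $\mathcal U_r=\{u\in\mathcal U:\|u\|_1\le r\}$, and let $\pi^{\rm unif}$ choose arms uniformly. In both models, $D_{\pi^{\rm unif}}(u)=0$ exactly when $u$ lies in the subspace
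$$\mathcal Z_0=\{u:u_a(X)=0\text{ almost surely for all }a\}.$$
For each support $S$ with $|S|\le2s$, let $F_S$ be the orthogonal complement of $\mathcal Z_0\cap\mathbb R^S$ in $\mathbb R^S$. Projecting $u\in\mathbb R^S$ onto $F_S$ changes neither $L_\theta(u)$ nor any $D_\pi(u)$. By continuity, compactness and (A.1), there is $\eta>0$ such that $D_{\pi^{\rm unif}}(u)\ge\eta$ whenever $u\in\bigcup_SF_S$ and $\|u\|_1\ge r$.

For $n\ge\max\{2,4/\eta\}$, put $w=2/(\eta n)$. Given $\pi$, let $\pi'=(1-w)\pi+w\pi^{\rm unif}$. By concavity, $D_{\pi'}(u)\le1/n$ implies that $D_\pi(u)\le2/n$ and that the projection of $u$ lies in $\mathcal U_r$. Consequently,
$$\psi_n(\theta)\le\psi_{n/2}(\theta;\mathcal U_r)+4/(\eta n).$$
For smaller $n$ use $\psi_n\le2B$. It follows that $\Phi_T(\theta)\le3\Phi_T(\theta;\mathcal U_r)+C_r$. Now apply Theorems 3.1 and 3.2.

**Proof of Part (ii).** Define $R^\circ_T\le R_T$ by restricting the noise to laws that are convolutions with $Q_0$ and do not depend on the past. The proof of Theorem 3.2 uses only such noise, so part (i) holds with $R_T^\circ$ on the right.

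For each fixed noise of this kind, the law of the history is continuous in $\theta$ in total variation. Hence $R_T^\circ(\Pi,\cdot)$ is lower semicontinuous. For integers $k$ and rationals $\rho>0$, the sets
$$F_{k,\rho}=\{\theta\in\mathbb R^d:R_T^\circ(\Pi,\theta)\le kT^\rho\text{ for all }T\}$$
are therefore closed, and their boundaries are nowhere dense.

Suppose $e(\Pi,\theta)<\rho<e(\Pi^*,\theta)$ with $\rho$ rational. Then $\theta\in F_{k,\rho}$ for some $k$. It is not an interior point, since part (i) would then give $e(\Pi^*,\theta)\le\rho$. So $\theta$ lies in one of countably many nowhere dense sets. $\square$

### B.6 Proofs of Corollaries 3.4 and 3.5

Constants in this section may depend on $K$ and on the constants in (O) and (M). In the lower bounds they may also depend on $v$. Write $u^{(a)}$ for block $a$ of $u$.

**Upper bounds.** Let $\pi$ play uniformly with probability $w\le1/2$ and optimally for $\theta$ otherwise. Then $G_\theta(\pi)\le2w$. Take $u\in\mathcal U$ with $D_\pi(u)\le1/n$. Put $k=2$ in case (ii) and $k=q$ otherwise.

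For $|y|,|b|\le B$ we have $|y|^q\le C\{(y-b)^2+|b|^q\}$. So on $\mathcal U$, the information in model (I) is at least a constant times that in model (D). In model (I) we may also discard $|c_a|^q$ and minimize over $c_a$, which leaves a variance. Use Jensen's inequality and the Gram bound, or the covariance bound in case (ii). This gives
$$\|u^{(a)}\|_2\le Cn^{-1/k}\ \text{ for optimal arms},\qquad\|u^{(a)}\|_2\le C(wn)^{-1/k}\ \text{ for all arms}.$$

Choose $w=C's^{k/2}/n$ with $C'$ large enough that $\|u^{(a)}\|_1\le h/2$ for all arms. Dominated arms then have $|u_a|\le g^\theta_a/2$. Optimal arms have $|u_a|\le\Delta:=C\sqrt s\,n^{-1/k}$. Distinct arms satisfy $g^\theta_a+g^\theta_b\ge m$, so (2.1) gives
$$l_\theta(u,X)\le2\Delta\,\mathbb 1\{m(X)\le4\Delta\}.$$
Therefore
$$\psi_n(\theta)\le C\big\{s^{k/2}/n+(\sqrt s\,n^{-1/k})^{1+\alpha}\big\}.\tag{B.6}$$
If the prescribed $w$ exceeds $1/2$, then (B.6) follows from $\psi_n\le2B$.

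This proves the upper bounds in (i), (ii) and (iv), and the first exponent in (iii). In case (ii) with $\alpha=1$, it gives $\psi_n\le Cs/n$. Theorem 3.1 then yields the stated regret bound.

In case (iii), the global covariance bound also gives $\|u^{(a)}\|_1\le C\sqrt{s/(wn)}$ for all arms. Thus
$$\psi_n\le2w+C\{s/(wn)\}^{(1+\alpha)/2}.$$
Taking $w=\tfrac12n^{-(1+\alpha)/(3+\alpha)}$ gives the second exponent.

**Lower bounds.** Let $u_t$ be supported on block $a_0$. There it equals $te_j$ in cases (i) and (ii), and $tv$ in cases (iii) and (iv). Whenever $a_0$ is one of the top two arms,
$$l_\theta(u_t,x)\ge|(u_t)_{a_0}(x)|-m(x).$$
Hence (M) gives $L_\theta(u_t)\ge ct^{1+\alpha}$ for small $t$.

For every rule $\pi$, we have $D_\pi(u_t)\le t^q$ in cases (i) and (iv), and $D_\pi(u_t)\le t^2$ in case (ii). Take $t=n^{-1/q}$ and $t=n^{-1/2}$, respectively.

In case (iii), choose $c_{a_0}=t$ in (2.3). The squared term vanishes unless $g^\theta_{a_0}>h$, so
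$$D_\pi(u_t)\le Ct^2G_\theta(\pi)+t^q.$$
Take $t=c\min\{n^{-1/q},n^{-1/(3+\alpha)}\}$ with $c$ small. Then either $G_\theta(\pi)\ge t^{1+\alpha}$ or $D_\pi(u_t)\le1/n$.

In every case $\psi_n(\theta;[-u_t,u_t])\ge ct^{1+\alpha}$ with $t\to0$. This proves Corollary 3.4. $\square$

**Proof of Corollary 3.5.** Fix all parameters except $\beta_a$. The set
$$\mathcal C_a=\{b:b^{\mathrm T}X\le\max_{a'\ne a}\beta_{a'}^{\mathrm T}X\text{ almost surely}\}$$
is closed and convex, so its boundary is Lebesgue-null. By Fubini's theorem, for almost every $\theta$ the $\beta_a$ are distinct and none lies on the boundary of its $\mathcal C_a$.

If $\beta_a$ is interior to $\mathcal C_a$, then $\beta_a\pm he_j\in\mathcal C_a$ for all $j$ and some $h>0$. So arm $a$ is dominated.

If $\beta_a\notin\mathcal C_a$, then $P(U_a)>0$ for some $h>0$. Because $P$ has a density, $\mathrm{Cov}(X|U_a)$ is positive definite. At least one arm is of this second kind, since $X\ne0$ almost surely.

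The bounded density and the distinctness of the $\beta_a$ give $P\{m(X)\le t\}\le C_1t$. The upper bound in Corollary 3.4(ii) now applies with $\alpha=1$. $\square$
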